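# Local Algorithms without Global Knowledge: Derandomization, the Local Lemma, and a Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local algorithm is *uniform* if it uses no estimate of the number $n$ of nodes or of any other global parameter. Korman, Sereni and Viennot showed how to obtain uniform algorithms for problems that have a pruning algorithm. We prove three results in the LOCAL model that need no such assumption.

First, derandomization does not require global knowledge. Suppose that a locally checkable problem has a uniform Las Vegas algorithm on a hereditary family of instances, with polylogarithmic running time with high probability. If identities are polynomial in $n$, then it has a uniform deterministic algorithm that is slower by a factor $\tilde O(\log^2 n)$.

Second, we give uniform algorithms for the Lovász local lemma under a polynomial criterion. On bounded-degree graphs, each node terminates within $\mathrm{poly}(\log\log(1/\varepsilon))$ rounds with probability $1-\varepsilon$, which answers a question of Rozhoň. Consequently, every locally checkable labeling (LCL) on bounded-degree graphs that has randomized complexity $o(\log n)$ when $n$ is known can be solved uniformly in $\mathrm{poly}(\log\log n)$ rounds with high probability.

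Third, the bound $o(\log n)$ is sharp. We construct an LCL that takes $O(\log n)$ deterministic rounds given a polynomial bound on $n$, and for which every uniform algorithm, even a randomized one, needs $\Omega(n/\log n)$ rounds.

## 1 Introduction

### 1.1 Background and Motivation

In the LOCAL model [17], the nodes of a network solve a graph problem by exchanging messages in synchronous rounds. A fast algorithm lets each node decide after seeing a small part of the network. Nevertheless, most algorithms assume that all nodes are given a common estimate of the size $n$ of the whole network. Algorithms that make no such assumption are called *uniform*.

Korman, Sereni and Viennot [16] removed this assumption from many algorithms for maximal independent set, maximal matching and coloring. Their transformer tries increasing guesses. After each attempt, a *pruning algorithm* removes a part of the graph whose output can be glued to any solution of the remainder. This pruning algorithm must be designed for the problem at hand.

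The general theory of the model offers no such pruning algorithms, and it uses $n$ throughout. Two of its central results are the following.

- Randomized algorithms for locally checkable problems can be derandomized with polylogarithmic overhead [13, 22].
- On bounded-degree graphs, every LCL with randomized complexity $o(\log n)$ can be solved in $\mathrm{poly}(\log\log n)$ rounds, by means of the Lovász local lemma [7, 9, 10, 22].

It is natural to ask whether these results depend on global knowledge, and how much such knowledge can help in general. We show that both results have uniform counterparts. We also show that, from logarithmic complexity onward, an estimate of $n$ can give an exponential speedup.

### 1.2 Previous Work

| Task | With a bound on $n$ | Ref. | This paper (uniform) | Corollary 1 |
|---|---|---|---|---|
| Derandomizing time $T$ | $T\cdot\tilde O(\log^2 n)$ | [12, 13] | $T\cdot\tilde O(\log^2 n)$ | (i) |
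| Det. local lemma | $\tilde O(\log^3 n)$ | [12, 22] | $\tilde O(\log^4 n)$ | (ii) |
| Rand. local lemma, bounded degree | $\tilde O(\log^3\log n)$ | [9, 10] | $\tilde O(\log^4\log n)$ | (ii) |
| The LCL of Section 5 | $O(\log n)$ | Section 5 | $\Omega(n/\log n)$ | (iv) |

*Table 1. Identities and the bound on $n$ are polynomial in $n$, and $T$ is polylogarithmic. In the first row, our result starts from a uniform algorithm. Our criteria for the local lemma are more restrictive than those of the cited works.*

**Uniform algorithms:** Uniform randomized algorithms correspond to the finitary factors of i.i.d. processes studied in probability [14, 15]. Sublogarithmic algorithms for LCLs can be made uniform on grids [14] and on regular trees [5].

Balliu *et al.* [1] showed that polynomial complexities on trees depend on what is known about $n$. For instance, some problems of complexity $\Theta(n^{1/k})$ need linear deterministic time if nothing is known about $n$ or the range of identities. They raised the possibility that a promise on this range is as useful as a bound on $n$. Cruciani *et al.* [8] gave an LCL that is solvable in $O(\log n)$ rounds but needs $\Omega(\sqrt n)$ rounds for *computable* uniform algorithms. That separation disappears when local computation is unrestricted.

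**Derandomization:** Ghaffari, Harris and Kuhn [13] combined conditional expectations with network decompositions. Rozhoň and Ghaffari [22] computed such decompositions deterministically in polylogarithmic time, and Ghaffari and Grunau [12] reduced the resulting overhead to $\tilde O(\log^2 n)$. These methods use a bound on $n$. We know of no earlier general derandomization with polylogarithmic overhead that preserves uniformity.

**The local lemma:** Chang and Pettie [7] reduced all sublogarithmic LCLs to the local lemma. Fischer and Ghaffari [10] adapted the partial sampling method of Beck [4] and of Molloy and Reed [18] to the distributed setting. Their analysis was repaired by Davies-Peck *et al.* [9], using products of conditional probabilities in the manner of Pach and Tardos [20]. Flin *et al.* [11] obtained $\mathrm{poly}(\log\log n)$ rounds for all degrees.

Rozhoň [21, Problem 3.7] asked whether, on bounded-degree graphs and under some polynomial criterion, a uniform algorithm can finish all but an $\varepsilon$ fraction of the nodes in $\mathrm{poly}(\log\log(1/\varepsilon))$ rounds.

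### 1.3 Our Results

The following corollary summarizes Theorems 1–4. The definitions appear in Sections 2 and 4.

**Corollary 1.**

1. *(i) Let $\Pi$ be a locally checkable problem and $\mathcal F$ a hereditary family of instances, with no bound on degrees. Suppose that $\Pi$ has a uniform Las Vegas algorithm on $\mathcal F$ with running time $T(M)=O(\log^c M)$. Then it has a uniform deterministic algorithm on $\mathcal F$ that takes $\tilde O(\log^{c+2}n)$ rounds whenever identities are polynomial in $n$.*
2. *(ii) Consider local lemma instances with event probabilities at most $p$ and degrees at most $d$. If $16p(d+1)^{11}\le1$ and identities are polynomial in $n$, a uniform deterministic algorithm solves them in $\tilde O(\log^4 n)$ rounds. If $d$ is fixed and $p\le(d+1)^{-30}$, a uniform Las Vegas algorithm terminates at each node within $\tilde O(\log^4\log(1/\varepsilon))$ rounds with probability at least $1-\varepsilon$.*
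3. *(iii) Every LCL on graphs of bounded degree that has randomized complexity $o(\log n)$ when $n$ is known has a uniform Las Vegas algorithm that takes $\tilde O(\log^4\log n)$ rounds with high probability.*
4. *(iv) Some LCL on graphs of maximum degree $5$ can be solved deterministically in $O(\log n)$ rounds given a polynomial bound on $n$, while every uniform randomized algorithm needs $\Omega(n/\log n)$ rounds. The lower bound holds even on connected planar graphs with identities $1,\dots,n$.*

Part (i) rests on a way of pruning that works for every locally checkable problem with a uniform Las Vegas algorithm. We delete the interior of a finished region and keep a collar around it. Part (ii) rests on a submultiplicative potential, which keeps the total loss over unboundedly many guesses below a constant factor. Part (iv) is unconditional. It also shows that, beyond trees, a promise on the identities cannot replace a bound on $n$.

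## 2 Preliminaries

**General definitions:** Logarithms have base $2$, and $\tilde O(f)$ stands for $f\cdot(\log f)^{O(1)}$. We write $B_G(v,t)$ for the set of nodes at distance at most $t$ from $v$ in $G$. The graph $G^t$ joins distinct nodes at distance at most $t$.

**Problems and instances:** An *instance* is a graph whose nodes have inputs and distinct positive integer identities. It is finite unless stated otherwise. We let $n$ be the number of nodes and $m$ the largest identity, so $n\le m$. A family of instances is *hereditary* if it is closed under taking induced subgraphs.

A problem is *locally checkable* if there is a constant $r$ such that an output is correct exactly when every node $v$ is *satisfied*. Here, being satisfied is a property of the subgraph induced by $B_G(v,r)$, with its inputs and outputs. The problem is an *LCL* [19] if, moreover, degrees are bounded by a constant and there are finitely many input and output labels, with identities playing no role in the constraints.

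**Local algorithms:** Message size and local computation are unrestricted. The first $t$ rounds at $v$ are determined by the instance induced by $B_G(v,t+1)$ and the random bits of its nodes. A *uniform* algorithm may depend on the problem, including the degree bound of an LCL, but it receives no information on $n$ or $m$.

In the uniform algorithms we construct, a node falls silent once it terminates. The algorithm given to Theorem 1, and the algorithms in the lower bound, may keep relaying messages after writing their outputs.

**Randomized algorithms:** Each node $v$ has a private string $\omega_v$ of fair random bits. We assume that any fixed number of rounds on a fixed instance reads a bounded number of bits.

Let $T$ be non-decreasing. A uniform algorithm is *Las Vegas with running time $T$* on $\mathcal F$ if, on every instance of $\mathcal F$,

- it terminates with a correct output with probability $1$; and
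- for every integer $M\ge m$, each node terminates within $T(M)$ rounds with probability at least $1-1/M$.

For uniform algorithms, the usual high-probability guarantee already implies this.

**Observation 2.1.** *Let $\Pi$ be locally checkable, and let $\mathcal F$ be closed under adding isolated nodes. Suppose that on each $n$-node instance of $\mathcal F$ with identities $1,\dots,n$, a uniform algorithm terminates correctly within $T(n)$ rounds with probability at least $1-1/n$. Then it is Las Vegas with running time $T$.*

*Proof.* Given an instance and $M\ge m$, add an isolated node for each unused identity up to $M$. The execution on the original nodes is unchanged. So it terminates correctly within $T(M)$ rounds with probability at least $1-1/M$. This holds for every $M\ge m$. ∎

**Observation 2.2.** *Run a Las Vegas algorithm for a locally checkable problem on an instance of $\mathcal F$, with any fixed strings $\omega$. If all nodes of $B(w,r)$ terminate, then $w$ is satisfied.*

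*Proof.* These outputs are determined by finitely many bits, so they occur with positive probability. ∎

**Known tools:** We use the following results.

*Fact A (network decomposition [12, Theorem 1.1]).* There are non-decreasing functions $\chi(N),\delta(N)=O(\log N)$ and $\rho(N)=\tilde O(\log^2N)$, and a deterministic algorithm, with the following property. Given $N$ and a graph with distinct identities in $\{1,\dots,N\}$, the algorithm colors the nodes with $\chi(N)$ colors in $\rho(N)$ rounds, so that every monochromatic component has diameter at most $\delta(N)$. We call these components *clusters*, and we set
$$Q(N)=\rho(N)+\chi(N)(\delta(N)+1)=\tilde O(\log^2N).$$

*Fact B (color reduction [17]).* Given $\Delta$, $c$ and a proper $c$-coloring of a graph with degrees at most $\Delta$, a proper coloring with $5\lceil\Delta^2\log c\rceil$ colors can be computed in one round.

*Fact C (the local lemma).* Let $(A_v)$ be finitely many events determined by independent variables, and let $G$ be a graph in which events sharing a variable are adjacent. If $\sum_{u\in B_G(v,1)}\Pr(A_u)\le1/4$ for all $v$, then some assignment avoids all events. This is the asymmetric Lovász local lemma with weights $2\Pr(A_v)$.

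## 3 Uniform Derandomization

### 3.1 Overview

When $n$ is known, one truncates the randomized algorithm $\mathcal A$ at a time when the expected number of unfinished nodes is below $1$. The random bits are then fixed by conditional expectations [13].

Without $n$, it is natural to do this in stages with growing guesses. The difficulty is that the nodes handled early must fix their bits without seeing the rest of the graph. Conditioned on these bits, a much larger part of the graph may be slow, and the early nodes cannot detect this.

We avoid this conditioning. A node whose bits are fixed is deleted, and later stages simulate $\mathcal A$ on the remaining graph. Different nodes therefore take their outputs from executions on different graphs. To make the outputs compatible, we keep a collar of nodes whose bits are not yet fixed. We then ensure that the nodes on the outer edge of the collar terminate before they can notice the deletion.

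### 3.2 The Construction

Let $\Pi$ be locally checkable with radius $r$, and let $\mathcal A$ be a uniform Las Vegas algorithm with running time $T\ge1$ on a hereditary family $\mathcal F$. Fix increasing integer sequences $(N_k)_{k\ge1}$ and $(M_k)_{k\ge1}$ with
$$\sum_{k\ge1}N_k/M_k<1, \tag{1}$$
and set $t_k=T(M_k)+1$.

The algorithm $\pi$ runs in stages. Stage $k$ operates on an induced subgraph $G_k$, where $G_1=G$. The nodes of $G_k$ are exactly those whose strings have not been fixed.

1. **Assign levels.** Every node $v$ of $G_k$ that has no level inspects $B_{G_k}(v,t_k)$. If all identities in this ball are at most $N_k$, then $v$ receives *level* $k$. It records the instance $H_v$ induced by the ball and announces it to the nodes of $H_v$. Let $E_v$ be the event that $v$ does not terminate within $t_k-1$ rounds when $\mathcal A$ runs on $H_v$ with the strings $\omega$.
2. **Select.** Let $F_k$ be the set of nodes $x$ of $G_k$ such that every node of $B_{G_k}(x,t_k+2r)$ has a level.
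3. **Fix.** Fix $\omega_x$ for all $x\in F_k$ without increasing
$$\Phi=\sum_{v\text{ has a level}}\Pr(E_v\mid\text{strings fixed so far}).$$
4. **Prune.** Set $G_{k+1}=G_k-F_k$.

A pruned node stays awake until all strings are fixed in every $H_v$ that contains it. It knows these instances, because no instance recorded after its pruning contains it. The node, say $u$, then simulates $\mathcal A$ on $H_u$, takes its own output $y(u)$ from this simulation, and terminates.

**Lemma 3.1.** *Stage $k$ can be implemented in $O(t_kQ(N_k))$ rounds.*

*Proof.* Only Step 3 needs an argument. Let $J$ be the graph on $F_k$ in which two nodes are adjacent if some recorded $H_v$ contains both. An instance $H_v$ that meets $F_k$ has radius at most $t_k$, and all its nodes are awake. Hence a round of $J$ can be simulated in $O(t_k)$ rounds.

Every node of $F_k$ has a level at most $k$, so its identity is at most $N_k$. Apply Fact A to $J$ and process the colors one at a time. Each cluster of the current color gathers the instances $H_v$ that meet it, together with the strings already fixed in them. Their events depend on finitely many bits. The cluster chooses its own relevant bits to minimize the sum of the conditional probabilities of these events, and it sets its other bits to $0$.

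The minimum is at most the average, so this sum does not increase. No $H_v$ meets two clusters of the same color, so these clusters can act simultaneously. ∎

**Lemma 3.2.** *No event $E_v$ occurs for the strings chosen by $\pi$.*

*Proof.* When $v$ receives level $k$, no string in $H_v$ has been fixed. Moreover, $H_v\in\mathcal F$ and its identities are at most $N_k\le M_k$. So the new term of $\Phi$ is at most $1/M_k$.

Identities are distinct, so at most $N_k$ nodes receive level $k$. By (1), we have $\Phi<1$ at all times. Once all strings of $H_v$ are fixed, the term of $v$ is $0$ or $1$, and hence it is $0$. ∎

Let $K$ be the least index with $N_K\ge m$. In Stage $K$, all remaining nodes have a level after Step 1 and are then pruned. So $\pi$ terminates by the end of this stage.

**Lemma 3.3 (gluing).** *The output $y$ satisfies every node of $G$.*

*Proof.* Fix a node $w$ and let $B=B_G(w,r)$. Let $k$ be the largest level in $B$, attained at a node $v$. We prove by induction on $i\le k$ that

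- $B\subseteq V(G_i)$; and
- if $u\in B$ has level $j\le i$, then $H_u$ is the instance induced by $B_{G_i}(u,t_j)$.

Both statements hold for $i=1$. Assume them for some $i<k$. The node $v$ has no level during Stage $i$. Every $u\in B$ is within distance $2r$ of $v$ in $G_i$, along a walk through $w$ inside $B$. So every node of $B_{G_i}(u,t_i)$ is within distance $t_i+2r$ of $v$, and none of them belongs to $F_i$.

Thus $u$ survives in $G_{i+1}$, and its balls of radius at most $t_i$ are unchanged. Since $t_j\le t_i$, the second statement persists for levels $j\le i$. For level $i+1$ it holds by definition. This completes the induction.

Now run $\mathcal A$ on $G_k\in\mathcal F$ with the strings chosen by $\pi$. A node $u\in B$ of level $j$ behaves for $t_j-1$ rounds exactly as it does in $H_u$. By Lemma 3.2, it terminates with output $y(u)$. Observation 2.2 shows that $w$ is satisfied in $G_k$. The ball of radius $r$ around $w$ is the same in $G_k$ and in $G$, so $w$ is satisfied in $G$. ∎

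### 3.3 The General Theorem

**Theorem 1.** *Let $\Pi$ be a locally checkable problem and $\mathcal F$ a hereditary family of instances. Suppose that $\Pi$ has a uniform Las Vegas algorithm on $\mathcal F$ with running time $T\ge1$. Then it has a uniform deterministic algorithm on $\mathcal F$ with running time*
$$T(m^4)\cdot\tilde O(\log^2m),$$
*and one with running time $T(O(m\log^2m))\cdot\tilde O(\log^3m)$.*

*Proof.* By Lemmas 3.1–3.3, the algorithm $\pi$ is correct and takes $O(t_K\sum_{k\le K}Q(N_k))$ rounds. We may assume that $m\ge2$.

For the first bound, take $N_k=2^{2^k}$ and $M_k=N_k^2$. Then (1) holds, $N_K\le m^2$, and $\sum_{k\le K}Q(N_k)=\tilde O(\log^2m)$.

For the second bound, take $N_k=2^k$ and $M_k=2k^2N_k$. Then (1) holds and $K=\lceil\log m\rceil$. ∎

Corollary 1(i) follows from the first bound. The second is preferable when $T$ is polynomial.

## 4 A Uniform Local Lemma

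### 4.1 Overview

An *instance of the local lemma* is a graph $G$ in which each node $v$ holds an event $A_v$. The event is determined by a finite set of independent variables with finite domains. The node knows its event, its variables and their distributions, and it may sample from these distributions. Nodes that share a variable are adjacent. The nodes must output consistent values for their variables that avoid all events. We let $p$ bound the probabilities $\Pr(A_v)$, and we let $d$ bound the degrees.

The randomized algorithm first solves most of the instance and leaves small components. A component with $s$ nodes must then be solved in $\mathrm{poly}(\log s)$ rounds, where $s$ is unknown. Theorem 1 does not suffice here, because it needs distinct identities that are polynomial in $s$.

We again work in stages. A single event may have its variables fixed during many different stages, so we cannot afford to lose a constant factor in its probability at each stage. Instead, we control a sum over long chains of events. Stage $k$ increases this sum by a large factor, but the chains are so long that the loss per event is summable over $k$.

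### 4.2 The Sampling Process

The following process is a variant of those in [9, 10, 18, 20]. Fix thresholds $q(v)\in(0,1)$ with $\Pr(A_v)\le q(v)$. Variables are *revealed* one at a time, and we write
$$\mu(v)=\Pr(A_v\mid\text{revealed values}).$$
A node $v$ is *marked* if $\mu(v)>q(v)$. A variable is *blocked* if it belongs to a node within distance $1$ of a marked node.

To *process* a node, we go through its variables in a fixed order. We reveal each one that is neither revealed nor blocked at that moment, drawing its value from its distribution. A revealed variable is *rejected* if revealing it creates a marked node. Otherwise it is *accepted*.

A *seed* is a node that is marked or has not been processed. Let $Y$ be the set of nodes within distance $2$ of a seed.

**Lemma 4.1.** *The process has the following properties, for any order of processing.*

1. *The set of seeds, and hence $Y$, can only shrink.*
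2. *All variables of a node outside $Y$ are accepted.*
3. *$\Pr(A_v\mid\text{accepted values})\le q(v)$ for every $v$.*
4. *If $u_1,\dots,u_t$ are distinct and pairwise non-adjacent, then $\prod_i\mu(u_i)$ is a martingale.*

*Proof.* (1) All variables of a marked node are blocked. So marks are permanent, and blocked variables stay blocked. After $v$ is processed, each of its variables is revealed or blocked, and $\mu(v)$ never changes again. Hence a processed, unmarked node never becomes a seed.

(2) A node outside $Y$ is processed. It has no blocked variable, since otherwise it would be within distance $2$ of a marked node. Rejected variables are blocked, so all its variables are accepted.

(3) If $v$ has no rejected variable, then $v$ is unmarked and the claim holds. Otherwise, let $x$ be its first rejected variable. Revealing $x$ marks a node within distance $1$ of $v$, which blocks all variables of $v$. So the accepted variables of $v$ are those revealed before $x$. Just before $x$ was revealed, $v$ was unmarked, because $x$ was not blocked.

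(4) Each variable belongs to at most one $u_i$, and revealing it preserves the expectation of $\mu(u_i)$. ∎

By (2) and (3), the accepted values avoid the events of all nodes outside $Y$. Each component of $G[Y]$ carries a separate *residual instance*. Its variables are those not accepted, with their original distributions. Its events are conditioned on the accepted values, and they have probabilities at most $q(v)$.

### 4.3 The Deterministic Case

**Theorem 2.** *There is a uniform deterministic algorithm that solves every instance of the local lemma with $16p(d+1)^{11}\le1$ in $\tilde O(\log^4(n+\log m))$ rounds. It needs no knowledge of $n$, $m$, $p$ or $d$.*

*Proof.* We use the thresholds
$$q(v)=\frac{1}{4\max_{w\in B(v,1)}|B(w,1)|}.$$
They can be computed locally, and they satisfy $q(v)\ge1/(4(d+1))\ge p$ and $\sum_{u\in B(v,1)}q(u)\le1/4$. By Fact C, every residual instance has a solution.

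The algorithm runs the sampling process, choosing the revealed values deterministically. Stage $k$ operates on the graph $G_k$ induced by the nodes that have not terminated. During this stage, distances are measured in $G_k$.

*The potential.* A *$t$-chain* is a sequence $(u_1,\dots,u_t)$ of distinct, pairwise non-adjacent nodes in which consecutive nodes are at distance at most $10$. Its weight is $\prod_i\mu(u_i)/q(u_i)$. Let $Z_t(v)$ be the total weight of the $t$-chains that start within distance $10$ of $v$, and let $z_t=\max_vZ_t(v)$.

By Lemma 4.1(4), each $Z_t(v)$ is a martingale under the sampling process. Deleting nodes cannot increase it. Splitting a chain after its $s$-th node gives
$$z_{s+t}\le z_s\,z_t. \tag{2}$$
Initially,
$$z_1\le(d+1)^{10}\cdot4(d+1)p\le1/4. \tag{3}$$

*Parameters.* Set $N_k=2^{2^k}$ and $L_k=5N_k^3$. Let $\chi_k,\delta_k,\rho_k$ be the values of the functions of Fact A at $L_k$. Let $t_0=1$, and for $k\ge1$ let $t_k$ be the least power of two with
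$$t_k\ge2k^2\chi_k\log N_k. \tag{4}$$
Then $t_{k-1}$ divides $t_k$. Set $g_k=20t_k+2$ and $R_k=2g_k(\rho_k+\delta_k+2)$. The *name* of a node in Stage $k$ is its identity modulo $2^{N_k}$.

Stage $k$ has three steps.

*Step 1: clustering.* Let $S_k$ be the set of unprocessed nodes $v$ such that $B(v,R_k)$ has at most $N_k$ nodes and their names are distinct. Consider the graph on $S_k$ that joins nodes at distance at most $R_k$. Its degrees are below $N_k$, and the names color it properly. Fact B therefore provides *short names* in $\{1,\dots,L_k\}$ that differ for any two nodes of $S_k$ within distance $R_k$.

Let $J$ be the graph on $S_k$ that joins nodes at distance at most $g_k$. Run the algorithm of Fact A on $J$, with the bound $L_k$ and with short names as identities. The graph $J$ may have more than $L_k$ nodes, so we justify this by a standard locality argument (cf. [6, 19]).

For $v\in S_k$, the ball $B_J(v,\rho_k+\delta_k+2)$ has distinct short names, so it induces a legal input for Fact A. On this input, the nodes of $B_J(v,\delta_k+1)$ receive the same colors as in $J$. Hence no monochromatic path from $v$ reaches $J$-distance $\delta_k+1$. Thus $\chi_k$ colors are used, and each cluster lies within $J$-distance $\delta_k$ of each of its nodes.

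*Step 2: processing.* We treat the colors one at a time. Processing the nodes of a cluster $C$ reads marks within distance $2$ of $C$, and it changes $\mu$ only within distance $1$ of $C$. So it changes $Z_{t_k}(v)$ only for $v$ in the set $U_C$ of nodes within distance $10t_k+1$ of $C$. This set lies in the ball of radius $R_k$ around a node of $C$, so $|U_C|\le N_k$.

Let $Z$ and $Z'$ denote $Z_{t_k}$ before and after $C$ is processed at random. The martingale property gives
$$\mathbf E\Big[\sum_{v\in U_C:\ Z(v)>0}Z'(v)/Z(v)\Big]\le N_k,$$
and $Z'(v)=0$ almost surely whenever $Z(v)=0$. So some outcome of positive probability satisfies $Z'(v)\le N_kZ(v)$ for all $v$. A leader of $C$ gathers the necessary information and selects such an outcome.

Clusters of the same color are at distance more than $g_k$. Their sets $U_C$ are disjoint and their choices do not interact, so they act simultaneously. Altogether, Step 2 multiplies $z_{t_k}$ by at most $N_k^{\chi_k}$.

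*Step 3: pruning.* The nodes outside $Y$ output their accepted values and terminate. Every component of $G[Y]$ in $G_k$ that has no unprocessed node solves its residual instance and terminates. We show below that such a component has diameter less than $6t_k$, so $O(t_k)$ rounds suffice to recognize and solve it.

The graph $G_{k+1}$ consists of the remaining components of $G[Y]$. It contains the whole ball $B_G(u,2)$ of each seed $u$ that it contains. By Lemma 4.1(1), the terminated nodes are therefore never needed again, either for processing a node or for updating $Y$.

*The invariant.* Set $\theta_0=1/4$ and $\theta_k=2^{1/(2k^2)}\theta_{k-1}$. Since $\sum_k1/(2k^2)<1$, we have $\theta_k<1/2$ for all $k$. We claim that after Step 2 of Stage $k$,
$$z_{t_k}\le\theta_k^{\,t_k}<1. \tag{5}$$
Indeed, at the start of Stage $k$ we have $z_{t_{k-1}}\le\theta_{k-1}^{\,t_{k-1}}$, by (3) or by induction. Then (2) gives $z_{t_k}\le\theta_{k-1}^{\,t_k}$. By (4), Step 2 multiplies this by at most $N_k^{\chi_k}\le2^{t_k/(2k^2)}$, which proves (5).

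Now consider a component $C$ of $G[Y]$ in $G_k$ that has no unprocessed node. Each of its nodes is within distance $2$, inside $C$, of a marked node. Suppose that $C$ contains a shortest path $v_0,\dots,v_{6t_k}$. For $1\le i\le t_k$, choose a marked node $u_i$ within distance $2$ of $v_{6i}$ in $C$.

Any two of the $u_i$ are at distance at least $2$ in $C$, and consecutive ones are at distance at most $10$. They form a $t_k$-chain of weight greater than $1$, contradicting (5). So $C$ has diameter less than $6t_k$, as claimed.

*Correctness and running time.* The outputs are correct by Lemma 4.1. Stage $k$ takes $O(t_kQ(L_k))=\tilde O(\log^4N_k)$ rounds, and the first $k$ stages together satisfy the same bound.

Suppose that the instance has at most $N_k$ nodes and that their names in Stage $k$ are distinct. Then $S_k$ contains all unprocessed nodes, and every node terminates by the end of Stage $k$. This happens as soon as $N_k\ge\max\{n,\log m\}$. The first such $N_k$ is $O((n+\log m)^2)$. ∎

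The proof remains valid for any choice of names in $\{0,\dots,2^{N_k}-1\}$. The names affect only the stage at which the algorithm terminates.

### 4.4 The Randomized Case

**Theorem 3.** *Fix $d\ge1$. There is a uniform randomized algorithm for finite or infinite instances of the local lemma with degrees at most $d$ and $p\le(d+1)^{-30}$ that has the following properties. Almost surely, every node terminates and the output is correct. For every $\varepsilon\in(0,1/16)$, each node terminates within $\tilde O(\log^4\log(1/\varepsilon))$ rounds with probability at least $1-\varepsilon$. The hidden constants depend only on $d$.*

*Proof.* Let $\kappa=d+1\ge2$. We first run the sampling process with true randomness and the common threshold $q=1/(16\kappa^{11})$.

Each node chooses a uniformly random slot in $\{1,\dots,\kappa^{18}\}$. In increasing order of slots, we process the nodes whose slot is unique in their ball of radius $3$. The other nodes remain unprocessed. Nodes processed simultaneously are at distance at least $4$, so they do not interact. This phase takes a constant number of rounds.

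The nodes outside $Y$ now terminate. Each component of $G[Y]$ runs the algorithm of Theorem 2 on its residual instance, using $N_k$ fresh random bits per node as names in Stage $k$. The criterion of that theorem holds by the choice of $q$.

We bound the size of these components by the usual shattering argument. Let $S$ be a set of $j$ nodes at pairwise distance at least $7$. Its nodes remain unprocessed independently, each with probability at most $\kappa^{-15}$.

Condition on the slots and let $S'\subseteq S$. Only finitely many processing steps influence $S'$. By Lemma 4.1(4) and Markov's inequality, all nodes of $S'$ are marked with probability at most $(p/q)^{|S'|}\le\kappa^{-15|S'|}$. Summing over $S'$ gives
$$\Pr(\text{all nodes of }S\text{ are seeds})\le(2\kappa^{-15})^j. \tag{6}$$

Suppose that $v$ lies in a component $C$ of $G[Y]$ with more than $j\kappa^8$ nodes. The seeds in $C$ form a connected set in $G^5$. Start a set $S$ with a seed within distance $2$ of $v$. As long as $|S|<j$, some node of $C$ is at distance at least $9$ from $S$. Hence some seed of $C$ is at distance at least $7$ from $S$. By connectivity in $G^5$, there is such a seed at distance at most $11$ from $S$, and we add it.

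We obtain $j$ seeds at pairwise distance at least $7$ that are connected in $G^{11}$ and meet $B(v,2)$. A graph with degrees at most $\Delta$ has at most $(e\Delta)^j$ connected $j$-sets through a given node. So (6) yields
$$\Pr(v\in Y\text{ and }|C|>j\kappa^8)\le\kappa^2(e\kappa^{11})^j(2\kappa^{-15})^j\le\kappa^22^{-j}.$$
In particular, all components are almost surely finite.

If $|C|\le N_k$, then its names in Stage $k$ are distinct except with probability at most $N_k^22^{-N_k}$. Therefore $v$ is still running after Stage $k$ with probability at most
$$\kappa^22^{-\lfloor N_k/\kappa^8\rfloor}+N_k^22^{-N_k}.$$
The first $k$ for which this is at most $\varepsilon$ has $N_k=O(\log^2(1/\varepsilon))$. Stage $k$ ends after $\tilde O(\log^4N_k)$ rounds. ∎

This algorithm uses identities only to tell nodes apart and to break ties. Replacing them by independent uniform real numbers gives a finitary factor of i.i.d. with the same tail bound. Theorem 3 thus answers Problem 3.7 of [21], and together with Theorem 2 it proves Corollary 1(ii).

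### 4.5 Sublogarithmic Problems

As is customary, the randomized complexity of an LCL refers to algorithms without identities that are given $n$ and fail with probability at most $1/n$.

**Corollary 2.** *Let $\Pi$ be an LCL on the graphs of maximum degree $\Delta$, with randomized complexity $T(n)=o(\log n)$. Then $\Pi$ has a uniform deterministic algorithm with running time $\tilde O(\log^4(n+\log m))$. It also has a uniform Las Vegas algorithm with the tail bound of Theorem 3.*

*Proof.* We use the reduction of Chang and Pettie [7], and we may assume that $\Delta\ge2$. Fix a large constant $n_0$ and set $t=T(n_0)+r+1$. Run the given algorithm with the value $n_0$ in place of $n$. Let $A_v$ be the event that $v$ is not satisfied. The variables are the finite random strings used by the nodes.

The event $A_v$ is determined by $B(v,t)$, which has at most $\Delta^{t+1}\le n_0$ nodes. Padding this ball with isolated nodes shows that $\Pr(A_v)\le1/n_0$. We obtain an instance of the local lemma on $G^{2t}$ with $d+1\le\Delta^{2t+1}=n_0^{o(1)}$. For large $n_0$, it meets the criteria of Theorems 2 and 3.

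We simulate either algorithm on $G^{2t}$ with constant overhead. Each node relays messages until all nodes within distance $2t$ have finished. ∎

Taking $\varepsilon=n^{-2}$ gives Corollary 1(iii).

## 5 A Problem that Requires Global Knowledge

**Theorem 4.** *There is an LCL $\Pi$ on the graphs of maximum degree $5$ with the following properties.*

1. *If all nodes are given a common bound $N\ge n$, a deterministic algorithm solves $\Pi$ on every instance in $O(\log N)$ rounds.*
2. *Suppose that on every connected planar $n$-node instance with identities $1,\dots,n$, a uniform randomized algorithm terminates correctly within $T(n)$ rounds with probability at least $3/4$. Then $T(n)=\Omega(n/\log n)$.*

In the hard instances, a bit must travel along a thin strip. A binary tree attached to the first half of the strip certifies that the strip has length $O(\log n)$. A node at the far end sees only the strip, and without a bound on $n$ it cannot afford to wait for the bit.

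Locally checkable trees, counters and error pointers are standard tools (cf. [2, 3, 8]). The argument that a uniform algorithm must commit early also appears in [1, 8].

### 5.1 The Problem

The input describes five partial injections on the nodes. The maps $s$ and $a$ give the next column and the next row of the strip. The maps $c_0$ and $c_1$ give the children in the tree, and $h$ gives the next node on a level of the tree.

Formally, each half-edge carries a set of symbols $f^+$ and $f^-$, where $f$ ranges over the five maps. We set $f(u)=v$ if $uv$ is the only edge with $f^+$ at $u$ and the only edge with $f^-$ at $v$. We then call $(u,v)$ an *arc*.

Each node also has five input bits: $\beta$ (counter digit), $\zeta$ (first row), $\xi$ (first column), $\varphi$ (last row of the tree) and $\alpha$ (active). An *origin* is a node with $\alpha=\zeta=\xi=1$ that is not in the image of $a$. A node $v$ *flips* if $a(v)$ is defined and $\beta(a(v))\ne\beta(v)$. It *carries* if it flips and $\beta(v)=1$.

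A node $v$ is *faulty* if it violates one of the following rules.

- **(R1) Strip.** If $s(v)$ and $a(v)$ are both defined, then $a(s(v))$ and $s(a(v))$ are defined and equal. Otherwise, neither of these compositions is defined.
- **(R2) Counter.** If $\zeta(v)=1$, then $\beta(v)=0$, and $\zeta(s(v))=1$ whenever $s(v)$ is defined. If $a(v)$ is defined, we also require the following.
  - If $\xi(v)=1$, then $v$ flips and $\xi(a(v))=1$.
  - If $s(v)$ is defined, then $s(v)$ flips exactly when $v$ carries.
  - If $s(v)$ is undefined, then $v$ does not carry.
- **(R3) Tree.** The node $c_0(v)$ is defined exactly when $c_1(v)$ is, and then $h(c_0(v))=c_1(v)$. If $h(v)$ is defined, then $c_0(v)$ is defined exactly when $c_0(h(v))$ is, and then $h(c_1(v))=c_0(h(v))$. The node $v$ is not in the images of both $c_0$ and $c_1$.
- **(R4) Link.** Suppose that $\xi(v)=1$ and that $v$ is an origin or lies in the image of $c_0$. Then either $c_0(v)$ and $a(v)$ are defined and equal, or $c_0(v)$ is undefined and $\varphi(v)=1$. In addition, for any $v$, if $\varphi(v)=1$ and $s(v)$ is defined, then $\beta(v)=1$ and $\varphi(s(v))=1$.

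Each node outputs an error bit $e(v)$ and a signal bit $y(v)$, subject to three constraints.

- **(O1)** If $e(v)=1$, then $v$ is faulty or there is an arc $(v,u)$ with $e(u)=1$.
- **(O2)** If $a(v)$ is defined, then $y(a(v))=y(v)$.
- **(O3)** If $v$ is not in the image of $a$, then $y(v)=1$ exactly when $v$ is an origin with $e(v)=0$.

This defines an LCL with no promise on the input.

### 5.2 The Upper Bound

Let $L=\lfloor\log N\rfloor$ and $R=3L+4$.

**Lemma 5.1.** *Let $o$ be an origin from which no faulty node can be reached by at most $R$ arcs. Then $a^{2L+2}(o)$ is undefined.*

*Proof.* Suppose that $c_0^i(o)$ is defined, where $i\le L+1$. By (R3) and induction on $i$, all $2^i$ compositions of $i$ maps from $\{c_0,c_1\}$ are defined at $o$. Moreover, in left-to-right order, each resulting node is the image of the previous one under $h$.

These $2^i$ nodes are distinct. Indeed, two compositions reaching the same node must end with the same map by (R3), and this map can be cancelled by injectivity. Since $2^{L+1}>N$, there is a largest $i\le L$ for which $c_0^i(o)$ is defined. By (R2) and (R4), we have $c_0^i(o)=a^i(o)$ and $\varphi(a^i(o))=1$.

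Let $w$ be the largest integer with $1\le w\le L+3$ such that $s^{w-1}(o)$ is defined. Consider any $j\le2L+2$ for which $a^j(o)$ is defined. By (R1), the nodes $x_{j,c}=s^c(a^j(o))$ with $0\le c<w$ are defined, and $x_{j,c}=a(x_{j-1,c})$ if $j\ge1$. Also, $s(x_{j,w-1})$ is defined exactly when $s(x_{0,w-1})$ is. All these nodes can be reached by at most $R$ arcs.

By (R2), the bits $\beta(x_{j,0}),\dots,\beta(x_{j,w-1})$ are the binary digits of $j\bmod2^w$, least significant first. By (R4), the first $w-1$ digits in row $i$ equal $1$. Hence
$$2^{w-1}\le i+1\le L+1.$$
This forces $w<L+3$, so $s(x_{0,w-1})$ is undefined. It also gives $2^w\le2L+2$. If $a^{2^w}(o)$ were defined, then $x_{2^w-1,\,w-1}$ would carry, contrary to (R2). ∎

*Proof of Theorem 4(1).* Set $e(v)=1$ exactly when a faulty node can be reached from $v$ by at most $R$ arcs. Set $y(v)=1$ exactly when $v=a^j(o)$ for some $j\le2L+1$ and some origin $o$ with $e(o)=0$. Both bits can be computed in $O(\log N)$ rounds.

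Constraints (O1) and (O3) hold by construction. Constraint (O2) follows from Lemma 5.1, the injectivity of $a$, and the fact that origins are not in its image. ∎

### 5.3 The Lower Bound

*Proof of Theorem 4(2).* Given a large $n$, let $w$ be the largest integer with $w2^{w-1}\le n$. Then $2^{w-1}=\Omega(n/\log n)$. Set $i=2^{w-1}-1$.

For $b\in\{0,1\}$, we build an instance $G_b$. Take a grid with nodes $x_{j,c}$, where $0\le j<2^w$ and $0\le c<w$. The map $a$ increases $j$, and $s$ increases $c$. The bits $\beta$ in row $j$ are the binary digits of $j$. Set $\zeta=1$ on row $0$, $\xi=1$ on column $0$, $\varphi=1$ on row $i$, and $\alpha(x_{0,0})=b$.

Add a complete binary tree of height $i$ whose leftmost branch is $x_{0,0},\dots,x_{i,0}$. The maps $c_0$ and $c_1$ give its children, and $h$ joins consecutive nodes of each level. All unspecified bits are $0$.

The graph $G_b$ is connected and planar, its degrees are at most $5$, and none of its nodes is faulty. Its arcs form no directed cycle, so (O1) forces $e=0$ everywhere. Then (O2) and (O3) force $y(u)=b$ at the node $u=x_{2^w-1,\,0}$.

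Let $H$ be the instance induced by the rows $j\ge2^{w-1}$. It has $w2^{w-1}$ nodes. Extend it to exactly $n$ nodes by attaching a path with blank inputs to $x_{2^{w-1},\,w-1}$. In all three instances, give the nodes of these rows the same initial identities, and number the other nodes consecutively after them.

With $t=2^{w-1}-2$, the ball $B(u,t+1)$ induces the same instance in $H$, $G_0$ and $G_1$. So the first $t$ rounds at $u$ have the same distribution in all three.

Suppose that $T(n)\le t$. In $H$, the node $u$ terminates within $t$ rounds with probability at least $3/4$. Hence, for some $b$, it terminates within $t$ rounds with $y(u)=1-b$ with probability at least $3/8$. The algorithm then fails on $G_b$ with probability at least $3/8$, a contradiction. Thus $T(n)>t=\Omega(n/\log n)$. ∎

This proves Corollary 1(iv).

## 6 Conclusion and Further Research

### 6.1 The Threshold

For LCLs, randomized complexity $o(\log n)$ guarantees a fast uniform algorithm, while deterministic complexity $O(\log n)$ does not. Within the polylogarithmic range, and with polynomial identities, Theorem 1 shows that randomness cannot make up for the missing knowledge. It would be interesting to find a structural description of the LCLs that have polylogarithmic uniform algorithms. We also do not know whether the bound $\Omega(n/\log n)$ in Theorem 4 can be raised to $\Omega(n)$ for some other problem.

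### 6.2 The Local Lemma

Our algorithms lose one factor of $\log n$, or of $\log\log n$, compared with the non-uniform bounds in Table 1. They also need a polynomial criterion with a large exponent. We leave open whether uniform algorithms of similar speed exist near the classical criterion $ep(d+1)\le1$, and whether Theorem 3 extends to unbounded degrees.

### 6.3 Bounded Message Size

Both the derandomization and the local lemma algorithms gather entire clusters at a single node. They therefore rely on long messages, and our methods say nothing about uniform algorithms whose messages have $O(\log n)$ bits.
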